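\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Fam}{\mathsf{Fam}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\dep}{\not\perp}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\pio}{\varphi_{\mathsf{io}}}
\newcommand{\tap}[2]{#1\langle #2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{result}[theorem]{Main result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Preservation of Independence in Dynamic Bayesian Networks\\ Is Undecidable}
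\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic Bayesian network (DBN) consists of a finite graph, its template, and
probability tables that are reused at every time step. Aghamov et al.\ introduced
temporal specifications over conditional-independence propositions and checked them
either against d-separation or against one given set of tables. We ask whether a
template \emph{guarantees} a specification, i.e., whether the specification holds for
every choice of tables. We show that this is undecidable for the invariant ``whenever
the inputs are independent, the outputs are independent'', with two sets of input
variables and two single output variables. All variables are binary and have at most
two parents, and the initial network has no edges. The problem stays undecidable if all
table entries must be rational and arbitrarily close to $1/2$. Without time, implication
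between independence statements over binary variables is decidable. We also show that
our problem becomes decidable, for all temporal specifications, when every variable has
at most one parent.
\end{abstract}

\section{Introduction}

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph and
one conditional probability distribution (CPD) per node \cite{pearl}. Dynamic Bayesian
networks (DBNs) describe stochastic processes by repeating one such network, with the
same CPDs, at every time step \cite{murphy,koller}. The graph of a DBN, called its
\emph{template}, is often known from the design of a system even when the CPDs are not.
It is then useful to know what follows from the template alone. For a single
conditional-independence (CI) statement in a BN the answer is classical: the statement
holds for all CPDs exactly when the corresponding d-separation holds \cite{geiger,meek}.

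Aghamov, Baier, Ouaknine, Piribauer, Vahanwala and Vialard \cite{source} proposed to
specify how CI statements change over time using linear temporal logic (LTL) and
non-deterministic B\"uchi automata (NBAs). One of their introductory specifications says
that a system preserves independence:
\[
  \pio \;=\; \Box\bigl((\bI_1\perp\bI_2)\rightarrow(O_1\perp O_2)\bigr).
\]
Here $\Box$ means ``at all times'', and we allow the inputs $\bI_1,\bI_2$ to be sets of
variables. They study two problems. \emph{Structural} model checking reads independence
as d-separation in the template and is in PSPACE. \emph{Stochastic} model checking takes
concrete CPDs as part of the input and is at least as hard as the Skolem problem.
Neither problem asks whether the template guarantees the specification.

\begin{example}\label{ex:intro}
Let every time slice be the path $O_1\to I_1\to I_2\to O_2$, with no edges between
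slices. The four variables form a Markov chain, so $\pio$ holds for all CPDs. Now add a
common parent $C$ of $I_1$ and $I_2$. Let the variables take values $\pm1$, let $O_1$
and $C$ be uniform, and put
\[
 \Ex[I_1\mid O_1,C]=\tfrac13(O_1+C),\qquad
 \Ex[I_2\mid I_1,C]=\tfrac12C-\tfrac16I_1,\qquad
 \Ex[O_2\mid I_2]=\tfrac12I_2 .
\]
Then $\Cov(I_1,I_2)=0$ and $\Cov(O_1,O_2)=-1/36$, so $\pio$ fails. Structural model
checking accepts both templates, because the inputs are never d-separated.
\end{example}

In this paper, we study the \emph{universal model-checking problem}: do all binary DBNs
with a given template satisfy a given specification? An instance for $\pio$ is just a
finite graph with some marked vertices. It contains no numbers, and it cannot prescribe
any CPD or declare two CPDs equal.

\subsection{Contributions}

\begin{enumerate}
\item In Sec.~\ref{sec:problem}, we define universal model checking and observe that the
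templates that fail to guarantee $\pio$ can be enumerated.
\item In Sec.~\ref{sec:main}, we prove that the problem is undecidable for $\pio$. The
templates in the proof have in-degree two and no initial edges. They thus belong to the
\emph{restricted} class of \cite{source}, for which structural model checking takes
polynomial time. The result persists for rational CPDs that are arbitrarily close to
uniform. The main step is a construction that compresses arbitrarily many independence
and dependence requirements into a single implication.
\item In Sec.~\ref{sec:decidable}, we show that in-degree two is optimal: for in-degree
one, the problem is decidable for all LTL and NBA specifications. The weaker
specification $\Box(\bI_1\perp\bI_2)\rightarrow\Box(O_1\perp O_2)$ is decidable on all
templates.
\end{enumerate}

\subsection{Related Work}

Implication between CI statements is undecidable \cite{li23,kuehne}, even when the
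premises are those of two BN structures \cite{li24}. These results need variables with
unboundedly many values. For fixed finite ranges, the problem is a sentence about the
real field and is decidable \cite{niepert}, although it is co-NEXPTIME-hard for binary
variables \cite{makowski}. Our result shows that the temporal semantics of
\cite{source} makes the binary case undecidable, with one premise, one conclusion and no
conditioning. We know of no earlier study of the universal problem for DBNs.

Several richer probabilistic models and logics are undecidable. DBNs with continuous
variables can simulate Turing machines \cite{brule}. Model checking Markov chains is
undecidable for logics that compare history-conditioned probabilities with thresholds
\cite{meyden,carelli}, or that state polynomial equations between probabilities at
several times \cite{meyden}. Karimov et al.\ \cite{karimov} reduce Hilbert's tenth
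problem to multiple reachability in linear dynamical systems, using one time point for
each unknown. An invariant is violated at a single time, so that encoding is not
available to us. Baier et al.\ \cite{baier} study single-time reachability for matrices
with real parameters and prove Skolem-hardness for two parameters. In their setting the
input prescribes how the matrix depends on the parameters, whereas here every such
relation has to be enforced through $\pio$.

We use three known techniques. The first is von Staudt's encoding of arithmetic by
incidences, familiar from Mn\"ev's universality theorem \cite{mnev} and applied to
Gaussian CI by Boege \cite{boege}. The second is the slowdown of synchronous circuits
\cite{leiserson}. The third is the creation of higher-order dependence from shared
latent variables, in the spirit of Evans \cite{evans}.

\section{Preliminaries}

\paragraph{Binary Bayesian networks.}
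All variables take values in $\{-1,1\}$. The CPD of a node $X$ is determined by its
\emph{mean function} $e_X=\Ex[X\mid\mathsf{pa}(X)]$, a multilinear polynomial in the
parents with values in $[-1,1]$. We write $X\Leftarrow e$ for $e_X=e$. The node is
\emph{affine} if $e_X$ has degree at most one. A node with one parent is always affine,
and the coefficient of the parent is its \emph{slope}. A CPD is \emph{$\delta$-flat} if
$e_X$ has rational coefficients and values in $[-\delta,\delta]$. Its entries are then
within $\delta/2$ of $1/2$.

We think of each node as computed from its parents and a private source of randomness.
A node counts as its own ancestor and descendant. Sets of nodes with pairwise disjoint
sets of ancestors are mutually independent. Two binary variables are independent if and
only if their covariance is zero. All our covariance computations use the rule
\begin{equation}\label{eq:rule}
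 \Cov(X,Y)=\Cov(e_X,Y)\qquad\text{if $Y$ is not a descendant of $X$.}
\end{equation}

\paragraph{Dynamic Bayesian networks.}
We follow \cite{source}. A \emph{DBN-template} $\cT$ over a finite set $\bV$ has an
\emph{initial template}, which is an acyclic graph on the slice $\bV^0$, and an acyclic
\emph{step template}, which gives each variable its parents in the current and the
previous slice. Using the step template for all slices $\bV^t$ with $t\geq1$ yields the
\emph{unfolding}. The \emph{in-degree} of $\cT$ is the largest number of parents in the
unfolding. A DBN adds CPDs for $\bV^0$ and \emph{step CPDs}, which are shared by all
later slices. We write $\Fam(\cT)$ for the set of binary DBNs with template $\cT$, and
call a DBN $\delta$-flat if all its CPDs are.

\paragraph{Cumulants.}
For bounded random variables $(Y_a)_{a\in J}$, the joint cumulant $\kappa(Y_J)$ is
defined recursively by
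\begin{equation}\label{eq:cumulant}
 \Ex\prod_{a\in J}Y_a=\sum_{\text{partitions $\Pi$ of }J}\ \prod_{B\in\Pi}\kappa(Y_B).
\end{equation}
It is linear in each variable and additive over sums of independent random vectors
\cite{mccullagh}.

\paragraph{M\"obius maps.}
We write $u\sim v$ if $u$ is a non-zero multiple of $v$. An invertible real $2\times2$
matrix $\Psi$ defines a \emph{M\"obius map} $\psi$ of $\Real\cup\{\infty\}$ by its
action on vectors up to $\sim$, where $z$ stands for $(z,1)^\top$ and $\infty$ for
$(1,0)^\top$. Three values determine $\psi$. If $\psi$ maps three rationals to
rationals, then $\Psi$ can be chosen rational. The map $r_w(z)=(z+w)/(1-wz)$ has
iterates $r_w^t(0)=\tan(t\arctan w)$.

\paragraph{Decision problems.}
The first-order theory of $(\Real,+,\cdot,<)$ is decidable and has effective quantifier
elimination \cite{tarski}. A \emph{semialgebraic} set is always given by a formula of
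this theory. The set of integer polynomials with an integer zero is complete for the
recursively enumerable (r.e.) sets \cite{matiyasevich}.

\section{Universal Model Checking of DBN-Templates}\label{sec:problem}

For disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\bV$, the \emph{CI proposition}
$(\mathbf X\perp\mathbf Y\mid\mathbf Z)$ holds in a DBN at time $t$ if $\mathbf X^t$ and
$\mathbf Y^t$ are independent given $\mathbf Z^t$. We omit $\mathbf Z$ when it is empty.
The \emph{trace} of the DBN lists the propositions that hold at times $0,1,2,\dots$.
LTL formulas and NBAs are evaluated on the trace as usual \cite{source}, with
$\bigcirc$ denoting ``next''. We consider the following problem.

\begin{itemize}
\item \textbf{Universal model checking of DBN-templates:} Given a template $\cT$ and an
LTL formula or NBA over CI propositions, decide whether the trace of every DBN in
$\Fam(\cT)$ satisfies it. If so, $\cT$ \emph{guarantees} the specification.
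\end{itemize}

\begin{proposition}\label{prop:bounded}
Universal model checking is decidable for formulas whose only temporal operator is
$\bigcirc$. The instances in which $\cT$ does not guarantee $\pio$ form an r.e.\ set.
\end{proposition}
\begin{proof}
For fixed $t$, the distribution of $\bV^t$ is a computable polynomial function of the
CPD entries, and a CI proposition is a finite system of homogeneous quadratic equations
in this distribution. The first problem is therefore a sentence about the real field.
For the second claim, check the implication at times $0,1,2,\dots$ in turn.
\end{proof}

\section{Preservation of Independence}\label{sec:main}

This section is devoted to the following reduction.

\begin{result}\label{main}
From an integer polynomial $F$, one can compute a DBN-template $\cT$ of in-degree two
without initial edges, disjoint sets of variables $\bI_1,\bI_2$, and two further
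variables $O_1,O_2$ such that:
\begin{enumerate}
\item[(a)] if $F$ has no integer zero, then every DBN in $\Fam(\cT)$ satisfies $\pio$;
\item[(b)] if $F$ has an integer zero, then for every $\delta>0$ some $\delta$-flat DBN
in $\Fam(\cT)$ violates $\pio$.
\end{enumerate}
\end{result}

We first express the solvability of $F=0$ by M\"obius maps that are all iterated the
same number of times (Sec.~\ref{sec:moebius}). We translate the static conditions on
these maps into orthogonality constraints (Sec.~\ref{sec:staudt}), and then the whole
problem into a list of pairwise independence and dependence tests
(Sec.~\ref{sec:tests}). Finally, we merge the tests into one implication
(Sec.~\ref{sec:merge}).

\subsection{Integers through M\"obius maps}\label{sec:moebius}

Call a quadruple $(b_{-1},b_0,b_1,b_2)\in\Real^4$ \emph{$t$-consistent} if some M\"obius
map $\psi$ satisfies $\psi(j)=b_j$ for $j=-1,0,1$ and $\psi^t(0)=b_2$. A tuple of
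quadruples is $t$-consistent if each of them is. The integers in the next lemma are the
numbers of half-turns that slow rotations make in $t$ steps.

\begin{lemma}\label{lem:moebius}
From $F\in\mathbb Z[x_1,\dots,x_m]$, one can compute a semialgebraic set
$\Sigma\subseteq(\Real^4)^{m+2}$ with the following properties. If $\Sigma$ has a
$t$-consistent point for some $t\geq1$, then $F$ has an integer zero. If $F$ has an
integer zero, then $\Sigma$ has a rational $t$-consistent point for some $t\geq1$.
\end{lemma}
\begin{proof}
A point of $\Sigma$ consists of quadruples $(0,1,2,s)$ and
$(r_{w_i}(-1),w_i,r_{w_i}(1),y_i)$ for $0\leq i\leq m$, where $|w_i|<1$. With
$\epsilon_i=|y_i|+|sw_i^3|$, we require:
\begin{enumerate}
\item[(i)] $3\leq sw_0\leq4$ and $\epsilon_0\leq1$;
\item[(ii)] $|F(x)|<1$ for all $p\in\Real$ and $x\in\Real^m$ that satisfy
$|sw_0-p|\leq\epsilon_0$ and $|sw_i-x_ip|\leq\epsilon_i$ for $1\le i\le m$.
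\end{enumerate}
Since three values determine a M\"obius map, such a point is $t$-consistent exactly when
$s=t$ and $y_i=\tan(t\arctan w_i)$ for all $i$.

For a $t$-consistent point, there are integers $k_i$ with
$t\arctan w_i=k_i\pi+\arctan y_i$. The bounds $|w-\arctan w|\leq|w|^3$ and
$|\arctan y|\leq|y|$ give $|tw_i-k_i\pi|\leq\epsilon_i$. By (i), $k_0\pi\in[2,5]$, so
$k_0=1$. Now (ii) applies to $p=\pi$ and $x=(k_1,\dots,k_m)$, and the integer $F(x)$ must
be zero.

Conversely, let $F(k_1,\dots,k_m)=0$ and put $k_0=1$. For each $t$, choose rationals
$w_i$ within $t^{-2}$ of $k_i\pi/t$, and put $s=t$ and $y_i=r_{w_i}^t(0)$. As
$t\to\infty$, we have $tw_i\to k_i\pi$ and $tw_i^3\to0$. Hence $y_i$ is eventually a
finite rational, and $\epsilon_i\to0$. The pairs $(p,x)$ in (ii) converge uniformly to
$(\pi,(k_1,\dots,k_m))$. So all requirements hold for large $t$.
\end{proof}

\subsection{Arithmetic through orthogonality}\label{sec:staudt}

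An \emph{orthogonality system} is a finite set of names with constraints
$\langle v(P),v(Q)\rangle=0$ or $\langle v(P),v(Q)\rangle\neq0$ on pairs of distinct
names. A \emph{realization} is a map $v$ from the names to $\Real^3$ that satisfies the
constraints. The next lemma is von Staudt's construction in the form that we need.

\begin{lemma}\label{lem:staudt}
From a semialgebraic set $\Sigma\subseteq\Real^n$, one can compute an orthogonality
system with distinguished names $P_\infty,X_1,\dots,X_n$ such that:
\begin{enumerate}
\item[(a)] for every realization $v$, there are linearly independent $f,g\in\Real^3$ and
$x\in\Sigma$ with $v(P_\infty)\sim f$ and $v(X_i)\sim x_if+g$ for all $i$;
\item[(b)] for every rational $x\in\Sigma$, there is a rational realization with
$v(P_\infty)=(1,0,0)$ and $v(X_i)=(x_i,1,0)$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Sigma$ as a union of intersections of conditions $h=0$ and $h>0$, with integer
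polynomials $h$. Replace each $h>0$ by $h\cdot(u_1^2+\dots+u_4^2)=1$ with new unknowns,
and merge the equations into one by sums of squares and products. Its real solutions
project onto $\Sigma$. Every rational point of $\Sigma$ lifts to a rational solution,
because positive rationals are sums of four rational squares. Moving negative terms to
the other side and naming intermediate results, we obtain a system of equations $c=0$,
$c=1$, $c=a+b$ and $c=ab$ with the same two properties.

Each name will be a point or a line of the real projective plane. Each constraint will
relate a point to a line, with orthogonality meaning incidence. Write $(a,b)$ for the
point with vector $(a,1,b)$. Start with four points and, for any two of them, a line
incident with these two and not with the others. This makes any three of the points
linearly independent. Apply a suitable invertible linear map to all points and its
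inverse transpose to all lines. The four points are then $(0,0)$, $(1,1)$ and the points
at infinity of the two axes. Let $P_\infty$ be the one on the horizontal axis, and let
$f,g$ be the preimages of $(1,0,0)$ and $(0,1,0)$ under the linear map.

The line through two distinct points, or the intersection of two distinct lines, is
specified by two incidences. We force its vector to be non-zero by a non-incidence with
a name used nowhere else. In this way we construct the axes, the line at infinity, the
parallel to an affine line through an affine point, and the points $(1,0)$ and $(0,1)$.
Let $\ell_1$ join the last two. An unknown $a$ is represented by a point on the
horizontal axis and off the line at infinity, i.e., by a point $(a,0)$.

Let $\ell_b$ join $(0,1)$ and $(b,0)$. The vertical through $(a,0)$ meets the horizontal
through $(0,1)$ in $(a,1)$, and the parallel to $\ell_b$ through $(a,1)$ meets the
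horizontal axis in $(a+b,0)$. The parallel to $\ell_1$ through $(a,0)$ meets the
vertical axis in $(0,a)$, and the parallel to $\ell_b$ through $(0,a)$ meets the
horizontal axis in $(ab,0)$. For all real $a,b$, these steps only join distinct points
and intersect distinct lines. We impose $c=a+b$ or $c=ab$ by making the point of $c$
incident with the respective parallel to $\ell_b$. For $c=0$ and $c=1$, we use the
vertical axis and $\ell_1$. This proves (a). Carrying out the constructions on a
rational solution proves (b).
\end{proof}

\subsection{M\"obius maps through independence tests}\label{sec:tests}

A \emph{circuit} is a step template of in-degree at most two in which no variable has
parents in both slices. A variable with a parent in the previous slice is a
\emph{latch}. Given step CPDs $\theta$, a \emph{run} of $\theta$ is a process
$(\bV^t)_{t\geq0}$ in which the latches of slice $0$ are independent roots with
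arbitrary distributions, and all other nodes, including those of slice $0$, follow
$\theta$. In the \emph{standard run}, the latches of slice $0$ are uniform.

\begin{definition}
A \emph{test system} consists of a circuit $\cC$ and non-empty finite lists $\cI$ and
$\cD$ of pairs of distinct variables. We write the pairs of $\cI$ as $U\perp V$ and
those of $\cD$ as $U\dep V$.
\begin{itemize}
\item The system is \emph{separately solvable} if there are step CPDs $\theta$ such that
each $d\in\cD$ has a \emph{witness}: a run of $\theta$ and a time $t\geq0$ at which $d$
is dependent and each pair of $\cI$ is independent.
\item It is \emph{jointly solvable} if for every $\delta>0$ there are $\delta$-flat step
CPDs, with no constant term in the mean function of any latch, whose standard run passes
all tests of $\cI$ and $\cD$ at one common time.
\end{itemize}
\end{definition}

The gap between the two notions will let us perform different dependence tests on
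different copies of the circuit.

\begin{lemma}\label{lem:tests}
From $F$, one can compute a test system with the following properties. If it is
separately solvable, then $F$ has an integer zero. If $F$ has an integer zero, then it is
jointly solvable.
\end{lemma}
\begin{proof}
Take $\Sigma$ from Lem.~\ref{lem:moebius} and apply Lem.~\ref{lem:staudt} to
$\{(-1,0,1)\}\times\Sigma$. Let $P_{-1},P_0,P_1$ be the names of the three constant
coordinates.

\emph{The circuit.}
There are two roots $W_1,W_2$. Each name becomes a variable with parents $W_1,W_2$,
called a \emph{probe}. For each quadruple $(b_{-1},b_0,b_1,b_2)$ of coordinates of
$\Sigma$, with probes $N_{-1},N_0,N_1,N_2$, we add a \emph{unit} with its own variables:
\[
\begin{array}{l|l}
\text{variable}&\text{parents}\\\hline
A_1,\ A_2 & B_1,B_2\text{ in the previous slice}\\
B_i\quad(i=1,2) & A_i,\ W_i\\
K_j\quad(j=-1,0,1,2) & B_1,\ B_2\\
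R & \hat R,\ P_0\\
S & R,\ P_\infty
\end{array}
\]
For each $U$ among $P_{-1},P_0,P_1$ and the variables $B_1,B_2,K_2,R,S$ of the units, we
add two latches $\hat U$ and $\check U$ with the single parent $U$. For each variable $X$
in the left column of the table, we add childless variables $Q_X,\bar Q_X$ with the same
parents as $X$.

\emph{The tests.}
We use the following tests, where (T3)--(T6) are included for every unit.
\begin{enumerate}
\item[(T1)] $P\perp Q$ or $P\dep Q$ for each constraint $=0$ or $\neq0$, respectively,
on names $P,Q$.
\item[(T2)] $\hat U\dep\check U$ whenever these latches exist.
\item[(T3)] $Q_X\dep\bar Q_X$, $Q_X\perp X$, and $Q_X\perp U$ for both parents $U$ of
$X$. If $X$ is a latch, we use $\hat U$ in place of $U$.
\item[(T4)] $K_j\perp N_j$ and $K_j\dep P_\infty$ for $j=-1,0,1,2$.
\item[(T5)] $K_j\perp\hat P_j$ and $K_j\dep\hat P_i$ for distinct $i,j\in\{-1,0,1\}$.
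\item[(T6)] $S\dep\hat P_0$, $S\perp K_2$ and $\hat S\perp\hat K_2$.
\end{enumerate}

\emph{From a separate solution to a zero.}
Let $\theta$ be a separate solution. Latches are independent at time $0$, so a witness
for (T2) has $t\geq1$. By \eqref{eq:rule}, it shows that $\hat U$ has non-zero slope. Fix
one such witness and call its time $t_*\geq1$. It passes all tests of $\cI$.

Next, every $X$ in the table is affine. Consider a witness for $Q_X\dep\bar Q_X$. If $X$
is a latch, its time is again at least $1$. Let $U_1,U_2$ be the parents of $X$ at that
time. By (T3) and the non-zero slopes, $Q_X$ is uncorrelated with $U_1$ and $U_2$. If
$\gamma$ and $\bar\gamma$ are the coefficients of $U_1U_2$ in the mean functions of $X$
and $\bar Q_X$, then
\[
 0=\Cov(Q_X,X)=\gamma\Cov(Q_X,U_1U_2),\qquad
 0\neq\Cov(Q_X,\bar Q_X)=\bar\gamma\Cov(Q_X,U_1U_2).
\]
Hence $\gamma=0$.

The functions of $(W_1,W_2)$, modulo almost surely constant ones, form a Euclidean space
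of dimension at most three under covariance. It depends only on $\theta$. Embed it
isometrically in $\Real^3$, and let $v(P)$ and $\omega_i$ be the images of $e_P$ and
$W_i$. Distinct probes satisfy $\Cov(P^t,Q^t)=\langle v(P),v(Q)\rangle$ in every run and
at every time. By (T1), $v$ is a realization. Lem.~\ref{lem:staudt}(a) gives vectors
$f,g$ and a point of $\Sigma$. We show that this point is $t_*$-consistent.

Fix a unit and its quadruple $(b_j)$. Omitting constant terms, write
\[
 A\Leftarrow M_0B,\quad B_i\Leftarrow\alpha_iA_i+\beta_iW_i,\quad K_j\Leftarrow k_jB,
 \quad R\Leftarrow\rho_0\hat R+\rho_1P_0,\quad S\Leftarrow\sigma R+\sigma'P_\infty,
\]
where $A,B$ are column vectors and each $k_j$ is a row vector. Let
$M=\operatorname{diag}(\alpha_1,\alpha_2)M_0$, and let $\Gamma$ have rows
$\beta_i(\langle f,\omega_i\rangle,\langle g,\omega_i\rangle)$ for $i=1,2$. For a probe
with $v(P)=z_1f+z_2g$, put $z(P)=(z_1,z_2)^\top$. Thus $z(P_\infty)\sim(1,0)^\top$,
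$z(P_i)\sim(i,1)^\top$ and $z(N_j)\sim(b_j,1)^\top$. The node $P^r$ is independent of
$A^r$ and of the $W_i^t$ with $t\neq r$. Induction on $s$ with \eqref{eq:rule} therefore
gives, in every run,
\begin{equation}\label{eq:response}
 \Cov(P^{t-s},K_j^t)=k_jM^s\Gamma z(P)\qquad(0\leq s\leq t).
\end{equation}

By (T4) and \eqref{eq:response}, $k_j\Gamma\sim(1,-b_j)$. At time $0$ the latch $\hat P_i$
is an isolated node, so a dependence test involving it has a witness with $t\geq1$.
Hence (T5) and \eqref{eq:response} show, for $i,j\in\{-1,0,1\}$, that
\[
 k_jM\Gamma(i,1)^\top=0\quad\text{if and only if}\quad i=j.
\]
The four numbers with $i,j\in\{0,1\}$ form an invertible matrix, so $M$ and $\Gamma$ are
invertible. Let $\psi$ be the M\"obius map of $\Psi=\Gamma^{-1}M\Gamma$. Since
$k_jM^s\Gamma\sim(1,-b_j)\Psi^s$, we have
\begin{equation}\label{eq:iterate}
 k_jM^s\Gamma z(P_i)=0\quad\text{if and only if}\quad\psi^s(i)=b_j
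\end{equation}
for $i\in\{-1,0,1\}$ and all $j,s$. In particular, $\psi(j)=b_j$ for $j=-1,0,1$.

It remains to show $\psi^{t_*}(0)=b_2$. Let $\rho$ be $\rho_0$ times the slope of
$\hat R$. For $t\geq1$ we have $\Cov(S^t,P_0^{t-1})=\sigma\rho\rho_1\Var(P_0)$, so (T6)
gives $\sigma\rho\rho_1\neq0$. Now expand $S^t$ and $R^t,\dots,R^0$ by \eqref{eq:rule}.
The root $\hat R^0$ is independent of $K_2^t$, so
\begin{equation}\label{eq:sum}
 c_t:=\Cov(S^t,K_2^t)
 =\sigma'k_2\Gamma z(P_\infty)+\sigma\rho_1\sum_{s=0}^t\rho^s\,k_2M^s\Gamma z(P_0).
\end{equation}
The two independence tests of (T6) give $c_{t_*}=c_{t_*-1}=0$. The summand with $s=t_*$
thus vanishes, and \eqref{eq:iterate} gives $\psi^{t_*}(0)=b_2$. The time $t_*$ is the
same for all units, so $F$ has an integer zero by Lem.~\ref{lem:moebius}.

\emph{From a zero to a joint solution.}
Take a rational $t$-consistent point of $\Sigma$ with $t\ge1$, a rational matrix $\Psi$
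for each of its quadruples, and the realization $v$ of Lem.~\ref{lem:staudt}(b). Let
$W_1,W_2$ be uniform, so that $W_1,W_2,W_1W_2$ are orthonormal. For a small rational
$\varepsilon>0$, put
\begin{gather*}
 P\Leftarrow\varepsilon\langle v(P),(W_1,W_2,W_1W_2)\rangle,\qquad
 \hat U,\check U\Leftarrow\varepsilon U,\qquad A\Leftarrow\varepsilon\Psi B,\\
 B_i\Leftarrow\varepsilon(A_i+W_i),\qquad K_j\Leftarrow\varepsilon(B_1-b_jB_2),\qquad
 R\Leftarrow\varepsilon(\hat R+P_0),\qquad S\Leftarrow\sigma R+\sigma'P_\infty .
\end{gather*}
The computations above apply with $f=\omega_1$, $g=\omega_2$,
$\Gamma=\varepsilon\,\mathrm{Id}$ and $M=\varepsilon^2\Psi$. So (T1), (T4) and (T5) hold
at time $t$. The coefficient of $\sigma'$ in \eqref{eq:sum} is non-zero. We can thus
choose arbitrarily small rationals $\sigma\neq0$ and $\sigma'$ with $c_t=0$. As
$\psi^t(0)=b_2$, we also get $c_{t-1}=0$, and (T6) holds.

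All CPDs so far have positive entries. Hence (T2) holds, and the parents $U_1,U_2$ of a
node $X^t$ from the table take all four pairs of values in the standard run. There are
then rationals $a_1,a_2$ such that $q=U_1U_2-a_1U_1-a_2U_2$ is uncorrelated with $U_1$
and $U_2$, and $\Var(q)>0$. Give both $Q_X$ and $\bar Q_X$ a small positive rational
multiple of $q$ as mean function. Since $X$ is affine, (T3) holds. All mean functions
can be made arbitrarily small, and none has a constant term.
\end{proof}

\subsection{From many tests to one implication}\label{sec:merge}

Fix a test system $(\cC,\cI,\cD)$. There are two obstacles to merging its tests. First,
$\bI_1\perp\bI_2$ demands joint independence, while the variables of different tests are
correlated. Second, the single dependence $O_1\dep O_2$ must certify every test of
$\cD$, and also that the nodes we add do not ignore their inputs. We proceed in three
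stages.

\paragraph{Decoupling the tests.}
List the pairs of $\cI$ and $\cD$ as $(U_1,U_2),\dots,(U_{2n-1},U_{2n})$. A variable may
occur several times. Call the indices $2i-1$ and $2i$ \emph{partners}. Let $\cJ$ consist
of all subsets of $\{1,\dots,2n\}$ with at least two elements, other than the pairs of
partners.

Order each $J\in\cJ$ so that partners are never adjacent. This is possible: if $J$
contains one pair of partners, put another element between them. If it contains several,
list their odd members, then their even members in the same order, then the rest.
Between any two adjacent elements of $J$, place a new root. For $a\in J$, add a variable
$C_{J,a}$ whose parents are the one or two roots next to $a$.

For each index $a$, add a directed path of new variables. The first has the single
parent $U_a$. It is followed by one variable for each $J\in\cJ$ containing $a$, with
$C_{J,a}$ as second parent. Call the last variable $Y_a$. All new edges lie within a
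slice. Let $\cC^+$ be the resulting circuit.

\begin{lemma}\label{lem:decouple}
\begin{enumerate}
\item[(a)] For any step CPDs of $\cC^+$, there are numbers $\lambda_a$ such that, in
every run, at every time and for all partners $a,b$,
\[
 \Cov(U_a,Y_a)=\lambda_a\Var(U_a),\qquad
 \Cov(Y_a,Y_b)=\lambda_a\lambda_b\Cov(U_a,U_b).
\]
\item[(b)] Given rational step CPDs of $\cC$, a time $t$ and $\delta\in(0,1)$, the new
variables have $\delta$-flat CPDs for which all $\lambda_a$ are non-zero and the $n$
pairs $(Y_{2i-1}^t,Y_{2i}^t)$ are mutually independent in the standard run.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) No root lies between partners, so $Y_a$ and $Y_b$ have no common new ancestor. Given
the old variables, they are therefore independent. The conditional mean of $Y_a$ is a
function of $U_a$ determined by the step CPDs. Let $\lambda_a$ be its slope.

(b) Fix a rational $\eta\in(0,\delta/2]$. Make the new roots uniform. The first variable
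on the path of $a$ gets the mean function $\varepsilon U_a$, and each later one gets
$\eta$ times the sum of its parents. Put $C_{J,a}\Leftarrow c_{J,a}\chi_{J,a}$, where
$\chi_{J,a}$ is the product of the parents. Given the old variables and the new roots,
the $Y_a$ are independent with means
\[
 m_a=\varepsilon\nu_aU_a+\sum_{J\ni a}\nu_{J,a}c_{J,a}\chi_{J,a},
\]
where $\nu_a$ and $\nu_{J,a}$ are powers of $\eta$. Thus $(Y_a)$ and $(m_a)$ have the
same moments, and the same cumulants, on sets of distinct indices.

For $J'\in\cJ$, the product of the $\chi_{J',a}$ over all $a\in J'$ is identically $1$,
and their product over a non-empty proper subset has mean zero. Put $\chi_{J',a}=0$ for
$a\notin J'$. By \eqref{eq:cumulant}, the cumulant of $(\chi_{J',a})_{a\in J}$ is $1$ if
$J=J'$ and $0$ otherwise. The vector $(U_a)_a$ and the vectors $(\chi_{J',a})_a$ are
mutually independent. So at time $t$,
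\[
 \kappa(Y_J)=\varepsilon^{|J|}\kappa(U_J)\prod_{a\in J}\nu_a
 +\prod_{a\in J}\nu_{J,a}c_{J,a}\qquad(J\in\cJ).
\]
Set $c_{J,a}=\eta$ for all but one $a\in J$, and choose the remaining coefficient so that
$\kappa(Y_J)=0$. It is $O(\varepsilon^2)$, so all new CPDs are $\delta$-flat for a small
rational $\varepsilon>0$. By \eqref{eq:cumulant}, the mean of every product of distinct
$Y_a$ now factors over the pairs of partners. These products span all functions of
$(Y_a)_a$, so the pairs are mutually independent. Finally,
$\lambda_a=\varepsilon\nu_a\neq0$.
\end{proof}

Let $\cI^+$ and $\cD^+$ arise from $\cI$ and $\cD$ by replacing each pair $(U_a,U_b)$
with $(Y_a,Y_b)$. Let $\cW$ consist of the pairs $(U_a,Y_a)$ for $1\le a\le 2n$. Form a
list $d_1,\dots,d_L$ that contains each pair of $\cD^+$ twice in succession, followed by
each pair of $\cW$ twice in succession. The pairs of $\cD^+$ fill the first
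$L_0=2|\cD|$ positions.

\paragraph{Running independent copies.}
We slow $\cC^+$ down by the factor $L$, so that it interleaves $L$ runs of the same step
CPDs. Define a DBN-template with no initial edges as follows. Keep the edges of $\cC^+$
within a slice. Replace each edge $U\to V$ between slices by its own path
\[
 U\to G_0\to G_1\to\dots\to G_{L-1}\to V,
\]
whose first edge lies within a slice and whose other edges each advance one slice. For
each variable $U$ of $\cC^+$, add a path $U\to\tap U1\to\dots\to\tap UL$ whose edges each
advance one slice. The variables $\tap Uj$ with fixed $j$ form \emph{layer $j$}. Given
CPDs, let $\mu_{U,j}$ be the product of the slopes of $\tap U1,\dots,\tap Uj$.

\begin{lemma}\label{lem:layers}
Take any DBN with this template, and let $\theta$ be the step CPDs of $\cC^+$ obtained by
summing out the variables $G_i$. At every time $\tau$:
\begin{enumerate}
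\item[(a)] the $L$ layers are mutually independent;
\item[(b)] if $\tau\leq j$, the variables of layer $j$ are mutually independent;
\item[(c)] if $\tau>j$, layer $j$ arises from slice $\lfloor(\tau-j-1)/L\rfloor$ of a run
of $\theta$ by passing the variables $U$ through independent binary channels of slopes
$\mu_{U,j}$. This multiplies the covariance of distinct $U,V$ by $\mu_{U,j}\mu_{V,j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Label the nodes $U^\tau$, $G_i^\tau$ and $\tap Uj^\tau$ with $\tau$, $\tau-i$ and
$\tau-j$ modulo $L$. Edges of the unfolding preserve labels, which gives (a). In (b), the
variables descend from distinct roots of slice $0$ along disjoint paths.

For (c), fix $r\in\{1,\dots,L\}$ and consider the variables of $\cC^+$ at the times
$r,r+L,r+2L,\dots$. At time $r$, the latches descend from nodes $G^0_{L-r}$ on their own
paths. These are roots, so the latches are independent. At each later time in the list,
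a latch reads its parents from the preceding time in the list through its own channels,
and thus follows $\theta$. All other variables follow $\theta$ throughout. So this process
is a run of $\theta$. Now write $\tau-j=r+tL$.
\end{proof}

\paragraph{Forcing all dependences.}
Let $(D_j,E_j)$ be the copy of the pair $d_j$ in layer $j$. We complete the template
$\cT$ by adding, within each slice, a chain of new variables
\[
 O_1=Z_0\to Z_1\to\dots\to Z_{L+1}\to O_2 .
\]
For $1\leq k\leq L+1$, the variable $Z_k$ has a second, new parent $H_k$, whose parents
are those of $E_{k-1}$ and $D_k$ that exist. The pair $(D_k,E_k)$ acts on $Z_k$ and
$Z_{k+1}$ like the variable $C$ in Ex.~\ref{ex:intro}. The premise will make neighbours on
the chain independent, and the pairs are then needed to cancel the correlation created
by the edges of the chain.

\begin{lemma}\label{lem:chain}
Consider a slice $\tau\geq1$, so that the $L$ pairs $(D_j,E_j)$ are mutually independent
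by Lem.~\ref{lem:layers}(a).
\begin{enumerate}
\item[(a)] Let $2\leq k\leq L$. If $Z_{k-1}\perp Z_k$ and $O_1\dep O_2$, then
$D_{k-1}\dep E_{k-1}$ or $D_k\dep E_k$.
\item[(b)] Suppose that every pair $(D_j,E_j)$ is dependent and has a rational
distribution. For every $\delta\in(0,1)$, there are $\delta$-flat CPDs for the new
variables such that $Z_1,\dots,Z_{L+1}$ are mutually independent and $O_1\dep O_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose $D_{k-1}\perp E_{k-1}$ and $D_k\perp E_k$. Then the three groups
$(D_1,E_1,\dots,D_{k-1})$, $(E_{k-1},D_k)$ and $(E_k,\dots,D_L,E_L)$ are mutually
independent. Hence so are $(Z_0,\dots,Z_{k-1})$, $H_k$ and $(H_{k+1},\dots,H_{L+1})$. It
follows that $O_1,Z_{k-1},Z_k,O_2$ is a Markov chain, so $Z_{k-1}\perp Z_k$ implies
$O_1\perp O_2$.

(b) Let $\tilde D_k,\tilde E_k$ be the variables minus their means in this slice, with
$\tilde E_0=\tilde D_{L+1}=0$. Fix a rational $\eta\in(0,\delta/4]$. Make $Z_0$ uniform
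and put
\[
 H_k\Leftarrow\eta(\tilde E_{k-1}+\tilde D_k),\qquad
 Z_k\Leftarrow a_kZ_{k-1}+\eta H_k,\qquad O_2\Leftarrow\eta Z_{L+1},
\]
where $a_1=\eta$ and $a_{k+1}=-\eta^4\Cov(D_k,E_k)$. Then
$\Cov(O_1,O_2)=\eta\,a_1\cdots a_{L+1}\neq0$. Given all pairs and $Z_0,\dots,Z_{k-1}$,
the mean of $Z_k$ is $a_kZ_{k-1}+\eta^2(\tilde E_{k-1}+\tilde D_k)$.

We show by induction that $\Ex[hZ_k]=0$ for every function $h$ of $Z_1,\dots,Z_{k-1}$.
This means that $Z_1,\dots,Z_{L+1}$ are independent and uniform. The case $k=1$ is clear.
A function of $Z_1,\dots,Z_k$ has the form $h_0+h_1Z_k$, where $h_0,h_1$ depend only on
$Z_1,\dots,Z_{k-1}$. For every $j$, the pair $(D_j,E_j)$ is independent of
$(Z_0,\dots,Z_{j-1},\tilde E_{j-1})$. Therefore
\begin{align*}
 \Ex[h_0Z_{k+1}]&=a_{k+1}\Ex[h_0Z_k]=0,\\
 \Ex[h_1Z_kZ_{k+1}]&=a_{k+1}\Ex[h_1]+\eta^2\,\Ex[h_1Z_k\tilde E_k]
 =\bigl(a_{k+1}+\eta^4\Cov(D_k,E_k)\bigr)\Ex[h_1]=0 .\qedhere
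\end{align*}
\end{proof}

\begin{proof}[Proof of Main result~\ref{main}]
Apply the three stages to the test system of Lem.~\ref{lem:tests}. The template $\cT$ has
in-degree two and no initial edges. With $k$ ranging over $1,\dots,L+1$, define
\begin{align*}
 \bI_1&=\{Z_k: k\text{ odd}\}\cup\{\tap{Y_a}j:(Y_a,Y_b)\in\cI^+,\ 1\le j\leq L_0\},\\
 \bI_2&=\{Z_k: k\text{ even}\}\cup\{\tap{Y_b}j:(Y_a,Y_b)\in\cI^+,\ 1\le j\leq L_0\}.
\end{align*}

(a) Suppose that a DBN in $\Fam(\cT)$ has $\bI_1\perp\bI_2$ and $O_1\dep O_2$ at time
$\tau$. Then $\tau\geq1$, as slice $0$ has no edges. For even $k\leq L$, we have
$Z_{k-1}\perp Z_k$ and $d_{k-1}=d_k$. By Lem.~\ref{lem:chain}(a), each pair of $\cD^+$ is
dependent in some layer $j\leq L_0$, and each pair of $\cW$ is dependent in some layer
$j>L_0$. By Lem.~\ref{lem:layers}(b), all these layers have $j<\tau$, so
Lem.~\ref{lem:layers}(c) applies to them, with common step CPDs $\theta$.

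For $(U_a,Y_a)\in\cW$, Lem.~\ref{lem:decouple}(a) now gives $\lambda_a\mu_{Y_a,j}\neq0$
for some $j>L_0$. Hence $\lambda_a\mu_{Y_a,j}\neq0$ for all $a$ and all $j\leq L_0$. Take
$d\in\cD$, and a layer $j\leq L_0$ in which the corresponding pair of $\cD^+$ is
dependent. For all partners $a,b$, the covariance of $\tap{Y_a}j$ and $\tap{Y_b}j$ is a
non-zero multiple of $\Cov(U_a,U_b)$ in the slice from which the layer arises. So in that
slice $d$ is dependent, and $\bI_1\perp\bI_2$ makes each pair of $\cI$ independent.
Restricting the run to $\cC$ yields a witness for $d$. The test system is separately
solvable, and $F$ has an integer zero.

(b) Let $F$ have an integer zero. We may assume $\delta<1$. Fix a rational
$\eta\in(0,\delta/4]$, and take an $\eta^{2L+1}$-flat joint solution that passes all tests
at time $t$. Extend it to step CPDs $\theta$ of $\cC^+$ by Lem.~\ref{lem:decouple}(b).

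In $\cT$, make slice $0$ uniform. Give every $G_i$ and $\tap Uj$ the mean function $\eta$
times its parent. The non-latches of $\cC^+$ keep their CPDs. A latch with mean function
$e(u)$ under $\theta$ gets the mean function $e(\eta^{-L}u)$, so that summing out the
$G_i$ returns $\theta$. The polynomial $e$ has at most three monomials, each of degree at
most two and with a coefficient of absolute value at most $\eta^{2L+1}$. The new mean
function is thus bounded by $3\eta\leq\delta$. It has no constant term, so the latches
are uniform at times $1,\dots,L$. All $L$ interleaved runs are therefore standard.

Let $\tau=(t+1)L+1$. By Lem.~\ref{lem:layers}(c), every layer at time $\tau$ arises from
slice $t$ of a standard run, through channels of non-zero slope. By
Lem.~\ref{lem:decouple}, every pair $(D_j,E_j)$ is dependent. For the pairs of $\cW$, this
uses $\Var(U_a)>0$, which holds as all CPD entries are positive. Choose the remaining
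CPDs by Lem.~\ref{lem:chain}(b), so that $O_1\dep O_2$ at time $\tau$.

In each layer $j\leq L_0$, the copies of the pairs of $\cI^+$ and the pair $(D_j,E_j)$
are mutually independent by Lem.~\ref{lem:decouple}(b). The two members of each pair of
$\cI^+$ are independent as well. Since the layers are independent, the variables
$\tap{Y_a}j$ in $\bI_1\cup\bI_2$ are mutually independent, and jointly independent of
$(D_j,E_j)_{j\leq L}$. The variables $Z_1,\dots,Z_{L+1}$ are mutually independent and are
computed from $(D_j,E_j)_{j\leq L}$ and fresh randomness. So all variables of
$\bI_1\cup\bI_2$ are mutually independent at time $\tau$, and this $\delta$-flat DBN
violates $\pio$.
\end{proof}

Together with Prop.~\ref{prop:bounded} and the r.e.-completeness of Hilbert's tenth
problem, this gives:

\begin{theorem}\label{thm:undecidable}
Deciding whether a DBN-template guarantees $\pio$ is co-r.e.-complete, even for templates
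of in-degree two without initial edges. For every fixed $\delta>0$, the problem remains
undecidable if $\Fam(\cT)$ is replaced by any subfamily that contains its $\delta$-flat
members.
\end{theorem}

This covers the DBNs with rational CPDs and those with strictly positive CPDs.

\section{Decidable Special Cases}\label{sec:decidable}

We now show that the theorem fails if the specification or the in-degree bound is changed
slightly. The first statement follows from a standard argument about linear recurrences.

\begin{proposition}
Universal model checking is decidable for Boolean combinations of formulas
$\bigcirc^ka$ and $\bigcirc^k\Box a$, where $a$ is a CI proposition. In particular, it is
decidable for $\Box(\bI_1\perp\bI_2)\rightarrow\Box(O_1\perp O_2)$.
\end{proposition}
\begin{proof}
Let $n=|\bV|$. The distribution of $\bV^t$ is $p_t=M^tp_0$ for a matrix $M$ of dimension
$2^n$. The proposition $a$ says that certain linear forms vanish on
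$p_t\otimes p_t=(M\otimes M)^t(p_0\otimes p_0)$. By the Cayley--Hamilton theorem, if they
vanish at $4^n$ consecutive times, they vanish from then on. So $\Box a$ is equivalent to
$\bigwedge_{i<4^n}\bigcirc^ia$ at every position of every trace, and
Prop.~\ref{prop:bounded} applies.
\end{proof}

\begin{theorem}
For templates of in-degree at most one, universal model checking is decidable for all LTL
formulas and NBAs over CI propositions.
\end{theorem}
\begin{proof}
The unfolding up to time $t$ is a forest. Fix a DBN and condition on an event
$\mathbf Z^t=\mathbf z$ of positive probability. Call a node \emph{free} if it is not
constant under this conditioning. Call an edge \emph{live} if both ends are free and the
child has non-zero slope. We claim that $\mathbf X^t$ and $\mathbf Y^t$ are dependent
under the conditioning if and only if a path of live edges joins them.

The conditional distribution is proportional to the product of the CPDs, with the
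non-free nodes fixed to their values. The factor of an edge that is not live depends on
at most one free node. So different components of live edges are independent. Now take a
live edge and sum out the forest on its two sides. The joint distribution of its ends is
the CPD matrix of the edge, multiplied on both sides by diagonal matrices. All three
matrices are invertible, because the slope is non-zero and the ends are free. So the ends
are correlated. The nodes of a path form a binary Markov chain under the conditioning,
and correlations multiply along such a chain. This proves the claim.

Let the \emph{type} of a DBN record which CPD entries and which slopes are zero. The type
determines the support of the joint distribution and hence, by the claim, the trace.
Every type is attained with entries in $\{0,\frac13,\frac23,1\}$, so only finitely many
DBNs need checking. Fix one. An assignment to the nodes up to time $t$, or a set of such
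nodes, is a tuple of $|\bV|$ subsets of $\{0,\dots,t\}$. Membership in the support is a
condition on the initial slice and on neighbouring slices. The existence of
$\mathbf z$ and of a live path is thus expressed by a monadic second-order formula over
$(\mathbb N,<)$ with free variable $t$. Such formulas define effectively ultimately
periodic sets \cite{buchi}. We can therefore compute the trace and check it against the
specification.
\end{proof}

\section{Discussion: Reasoning from the Template Alone}

For one CI statement in a BN, d-separation gives a finite certificate that the statement
holds for all CPDs. By Thm.~\ref{thm:undecidable}, the templates that guarantee $\pio$ do
not form an r.e.\ set. No effective graphical criterion or system of inference rules can
therefore be both sound and complete for this property. Bounded unfolding is incomplete
as well: by Prop.~\ref{prop:bounded}, a computable bound on the earliest time at which
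some DBN of the family violates $\pio$ would decide the problem.

Aghamov et al.\ \cite{source} also ask whether structural and stochastic independence
agree for almost all parameters of a DBN. Our result neither uses nor contradicts that
statement, since our violating networks rely on exact cancellations. For an implication,
however, such parameters cannot be set aside. If the inputs are d-connected, the
parameters that make them independent are exactly those about which $\pio$ makes a
claim.

The proof leaves two limitations. The sets $\bI_1$ and $\bI_2$ grow with the instance, and
we do not know whether the problem is decidable when both are single variables. We also
use binary ranges throughout, for example in describing a channel by one slope. We make no
claim about larger ranges or about linear Gaussian DBNs.

\section{Conclusion}

We studied whether the graph of a DBN guarantees a temporal specification of independence
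for all CPDs. For binary variables, this is decidable at in-degree one. At in-degree two
it is undecidable, already for one invariant implication between two unconditional
independence statements, and even for nearly uniform CPDs. The sharing of CPDs between
time slices enters the proof twice: it iterates an unknown linear map, and it supplies
independent copies of an unknown network on which different tests can be run. A natural
next question is whether the problem stays undecidable when each slice may have its own
CPDs.

\end{document}
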